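# Lifted Weight Learning from Sufficient Statistics Is NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum-likelihood weights of a 2-variable Markov logic network can be learned in time polynomial in the domain size $n$. The likelihood, however, depends on the data only through a few counts, which take $O(\log n)$ bits. We prove that learning from these counts is NP-hard for a fixed 2-variable network whose relational marginal polytope is the unit cube. With existential hard rules, hardness persists at interiority $(\log n)^{-\delta}$ and log-likelihood error $n^{1-\delta}$, for every $\delta\in(0,1)$. With counting quantifiers, it persists for a single formula whose statistic is fixed at $1/2$, so that the only input is $n$.

## 1 INTRODUCTION

A Markov logic network (MLN) [13] describes a distribution over relational structures by a list of weighted formulas. When every formula has at most two variables, lifted inference computes the partition function in time polynomial in the domain size $n$ [17, 18]. The same holds for gradients of the likelihood [19]. Kuželka and Kungurtsev [8] proved that the whole learning problem is then tractable. Their algorithm finds $\varepsilon$-optimal weights in time polynomial in $n$, $1/\varepsilon$ and $1/\eta$, where $\eta$ is the interiority of the training statistics in the relational marginal polytope. Kuželka and Wang [9] extended this to all MLNs with liftable inference, and liftable inference now covers two-variable logic with counting quantifiers [7, 16]. Straszak and Vishnoi [15] gave bounds on near-optimal weights that do not involve interiority.

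These learning algorithms use the training example only to obtain one count per formula. Their actual input therefore has $O(\log n)$ bits, and their running time is exponential in its length. This matters when statistics are estimated from a sample and a model is fitted for a much larger population, as in relational marginal problems [10]. We ask whether lifted learning can be polynomial in the length of this input, at least when the statistics are far from the boundary of the polytope.

We give negative answers for three kinds of two-variable hard rules (Theorems 1–3). The more expressive the rules, the larger the interiority at which we prove hardness. Along the way we show that approximate inference with $n$ in binary is NP-hard for a fixed MLN with three unary predicates and no hard rules.

The lower bounds for lifted inference that we know of use more than two variables or make the model part of the input [1, 3, 5, 9]. In propositional models, learning from sufficient statistics is hard because it can be used to approximate partition functions [2, 12, 14]. We follow that idea, but those reductions are polynomial in the number of random variables, which is too slow here. Inference is also hard for rank-one Ising models [6], where the instance is stored in a separate coefficient for each spin. Our models have a constant number of parameters. We reduce from the quadratic equations of Manders and Adleman [11], and we borrow from [4] the idea of squaring such an equation to get a hard optimization problem in fixed dimension.

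Sections 2 and 3 set up the problem, and Section 4 states the results. Sections 5 and 6 develop the tools. The three theorems are proved in Sections 7–9, and Section 10 concludes.

## 2 BACKGROUND

### 2.1 Two-Variable Logic

We use predicates of arity at most two, the variables $x,y$, and no constants or function symbols. Nullary predicates are only a convenience. A nullary $G$ can be replaced by a unary predicate subject to $\forall x\forall y:G(x)\Leftrightarrow G(y)$. The counting quantifier $\exists^{=1}$ means "there is exactly one". We identify a unary predicate with the set of elements satisfying it.

### 2.2 Markov Logic Networks

Let $\Phi=(\alpha_i)$ be a finite list of quantifier-free formulas and $\Phi_0$ a finite set of sentences, the *hard rules*. The possible worlds are the models of $\Phi_0$ over a domain $\Delta$ of size $n\ge2$. As in [8], $N(\alpha,\omega)$ counts the injective groundings of $\alpha$ that are true in $\omega$. The partition function and the log-likelihood of a training example $\widehat\omega$ are

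$$Z(w)=\sum_{\omega\models\Phi_0}\exp\Big(\sum_i w_iN(\alpha_i,\omega)\Big),\qquad L(w)=\sum_i w_iN(\alpha_i,\widehat\omega)-\log Z(w).$$

The function $L$ is concave. We call $w$ *$\varepsilon$-optimal* if $L(w)\ge\sup L-\varepsilon$. Logarithms are natural.

### 2.3 Marginal Polytopes and Interiority

The *statistic* of a formula is the fraction of its injective groundings that are true. The *relational marginal polytope* [10] is the convex hull of the vectors of statistics of all possible worlds. The *interiority* $\eta$ of a training example is the distance from its vector of statistics to the relative boundary of this polytope.

### 2.4 Binary Quadratic Equations

Manders and Adleman [11] proved that the following problem is NP-complete. Given positive integers $a,b,c$ in binary, decide whether

$$au^2+bv=c\tag{1}$$

has a solution in nonnegative integers. We write $M=a+b+c$ throughout. Every solution has $u+v\le c$. We may assume that $M$ exceeds any given constant, since this excludes finitely many instances. For a vector $x$, we denote the sum of its entries by $|x|$.

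## 3 LEARNING FROM COUNTS

**Definition 1 (Learning from counts).** Fix $\Phi$ and $\Phi_0$. An instance consists of $n$ and the counts $N(\alpha_i,\widehat\omega)$ of some possible world $\widehat\omega$, all in binary. A solution is a rational $\varepsilon$-optimal weight vector.

**Example.** Let $\Phi=(\mathit{friends}(x,y))$ and $\Phi_0=\emptyset$. If the count is $N$, with $0<N<n(n-1)$, the optimal weight is $\log\frac{N}{n(n-1)-N}$. It can be approximated in time polynomial in $\log n$.

We call the problem NP-hard if solvability of (1) can be decided in polynomial time from a solution to one instance. An algorithm polynomial in $\log n$ would then give P = NP.

## 4 MAIN RESULTS

All formulas and hard rules below have at most two variables. The first theorem concerns exactly the setting of [8].

**Theorem 1.** *There are formulas $\Phi$ and universally quantified hard rules $\Phi_0$ whose relational marginal polytope is the unit cube for every $n\ge2$, and for which the following holds. For every fixed $\delta\in(0,1)$, learning from counts is NP-hard with $\varepsilon=1$, even on instances with $\eta\ge\exp(-(\log n)^\delta)$.*

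This excludes time polynomial in $\log n$, $\log(1/\eta)$ and $1/\varepsilon$. Existential quantifiers are harmless for lifted inference, because they can be Skolemized away [18]. For learning from counts, they also exclude time polynomial in $\log n$, $1/\eta$ and $1/\varepsilon$.

**Theorem 2.** *There are $\Phi$ and $\Phi_0$, where $\Phi_0$ consists of universal sentences and four $\forall x\exists y$ sentences, whose polytope is the unit cube and for which the following holds. For every fixed $\delta\in(0,1)$, learning from counts is NP-hard with $\varepsilon=n^{1-\delta}$, even on instances with $\eta\ge(\log n)^{-\delta}$.*

A remark in [8] considers fixing the statistics and letting only the domain grow. With counting quantifiers, even this is hard.

**Theorem 3.** *Let $\Phi=(S(x))$. There are hard rules $\Phi_0$ with counting quantifiers, with polytope $[0,1]$, such that learning from the count $n/2$ is NP-hard with $\varepsilon=1$. More precisely, an even $n$ can be computed from $(a,b,c)$ in polynomial time such that all $1$-optimal weights are negative if (1) is solvable, and all are positive otherwise.*

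Since the polytopes are cubes, the difficulty does not lie in constructing them or in testing membership. It comes from the number of worlds with given statistics.

**Remark.** The hard rules in Theorem 1 can be dropped if we give up the promises on the polytope and on $\eta$. Write them as $\forall x\forall y:\varphi(x,y)$, and add $\neg\varphi(x,y)$ and $\neg\varphi(x,x)$ to $\Phi$ with count zero. The new likelihood is at most the old one, and it converges to the old one as the two new weights tend to $-\infty$. Deleting these two weights therefore preserves $\varepsilon$-optimality.

**Outline of the Proofs.** Section 5 extends an MLN so that a training example forces its weights close to prescribed values, while one extra weight reveals a ratio of partition functions. It then remains to encode (1) in such a ratio. Pairwise interactions alone give only quadratic polynomials in the sizes of unary predicates. For Theorem 1, the missing cubic and quartic terms come from the Taylor expansion of a multinomial coefficient. For Theorems 2 and 3, they come from counting the ways to choose witnesses for quantifiers.

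## 5 FROM PARTITION FUNCTIONS TO LEARNING

**Definition 2 (Gadget).** A *gadget* consists of a two-variable theory $\Gamma$, with a distinguished unary predicate $U$ and nullary predicate $G$, and quantifier-free formulas $\beta_1(x,y),\dots,\beta_l(x,y)$. Each $\beta_i$ has $U(y)$ as a conjunct, which we usually leave implicit. For $\sigma\in\{0,1\}$, let $Z_s^\sigma(w)$ be the sum of $\exp(\sum_iw_iN(\beta_i,\omega))$ over the models $\omega$ of $\Gamma$ in which $|U|=s$ and $G$ has truth value $\sigma$.

### 5.1 The MLN of a Gadget

Add a nullary predicate $H$, unary predicates $S,A_1,\dots,A_l$ and binary predicates $F,E_1,\dots,E_l$. The hard rules are:

- If $H$ holds, then $\Gamma$ holds and $\forall x:S(x)\Leftrightarrow G$.
- If $H$ fails, then $F$ and all predicates of the gadget are false everywhere.
- For each $i$ and all $x,y$, we have $A_i(x)\Rightarrow\neg U(x)$ and $E_i(x,y)\Rightarrow A_i(x)$.

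These rules are universal if $\Gamma$ is. The weighted formulas are

$$\alpha_0=S(x),\qquad \alpha_i=\beta_i(x,y)\vee\big(A_i(x)\wedge A_i(y)\big)\quad(1\le i\le l).$$

The two disjuncts of $\alpha_i$ exclude each other. When $H$ fails, each of $S,A_1,\dots,A_l$ can independently be empty or full. Hence the polytope is $[0,1]^{l+1}$.

Write the weights as $(w_0,w)$ with $w\in\mathbb R^l$. Summing over all $A_i$ and $E_i$, given $|U|=s$, produces the factor

$$\mathcal A_s(w)=\prod_{i=1}^l\ \sum_{t=0}^{n-s}\binom{n-s}{t}2^{nt}e^{w_it(t-1)}.$$

Therefore

$$Z(w_0,w)=\mathcal A_0(w)(1+e^{w_0})^n+2^{n^2}\sum_s\mathcal A_s(w)\big(Z_s^0(w)+e^{nw_0}Z_s^1(w)\big).\tag{2}$$

### 5.2 Reading and Prescribing Weights

The first lemma explains the role of $S$.

**Lemma 1.** *Let $Y_0,Y_1>0$ and $\Lambda=\log(Y_1/Y_0)$. Then*

$$\frac{nw_0}2-\log(Y_0+e^{nw_0}Y_1)=-\frac12\log(Y_0Y_1)-\log\Big(2\cosh\frac{nw_0+\Lambda}2\Big).\tag{3}$$

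*If a function of $w_0$ is obtained from (3) by subtracting a quantity in $[0,\log3]$, then each of its $\varepsilon$-maximizers satisfies $|nw_0+\Lambda|\le2\varepsilon+4$.*

*Proof.* The identity follows by expanding $\cosh$. Comparing an $\varepsilon$-maximizer with the point $-\Lambda/n$ gives $\log\cosh\frac{nw_0+\Lambda}{2}\le\varepsilon+\log3$. Now use $\cosh y\ge e^{|y|}/2$ and $2\log6<4$. ∎

The second lemma shows that observing the size of $A_i$ nearly determines $w_i$. For $0\le t\le n-m$, put

$$f_\lambda(t)=\log\binom{n-m}{t}+nt\log2+\lambda t(t-1).$$

**Lemma 2.** *Let $n$ be sufficiently large, $m\le n^{1/10}$ and $1\le W\le n^{1/10}$. Let $K\le\sqrt n$ be a positive integer, and put $\rho=15KW^2/n$. In time polynomial in $\log n$ one can find an integer $t_0\in[\frac n{3W},\frac{2n}{5W}]$ for which $\pi(\lambda)=e^{f_\lambda(t_0)}/\sum_te^{f_\lambda(t)}$ satisfies*

$$\pi(-W)\ge\frac1{e(n+1)},\qquad\pi(-W\pm\rho)\le e^{-K^2}.$$

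*Proof.* Write $f=f_{-W}$. Its increments are

$$f(t+1)-f(t)=n\log2-2Wt+\log\frac{n-m-t}{t+1}.\tag{4}$$

The last term has absolute value at most $\log n$. So $f$ attains its maximum within distance $\log n+1$ of $n\log 2/(2W)$. Evaluating (4) to $O(\log n)$ bits in this range, we find $t_0$ with $f(t_0)\ge\max f-1$. This gives the stated interval and the first inequality.

We have $K\le t_0/4$, and within distance $K$ of $t_0$ consecutive increments differ by at most $3W$. Since $f(t_0\pm1)\le f(t_0)+1$, the two increments adjacent to $t_0$ have absolute value at most $4W$. Thus $f(t_0\pm K)\ge f(t_0)-4WK^2$.

Moving from $t_0$ to $t_0\pm K$ changes $t(t-1)$ by at least $t_0K$ in the same direction. Also $\rho t_0\ge5KW$. With matching signs, we get

$$f_{-W\pm\rho}(t_0\pm K)-f_{-W\pm\rho}(t_0)\ge\rho t_0K-4WK^2\ge K^2.$$

This proves the second inequality. ∎

**Proposition 4.** *Fix a gadget with $l\ge1$, and let $n$ be even and sufficiently large. Let $m\le n^{1/10}$ and $K\le\sqrt n$ be positive integers, and let $w_i^*=-W_i$ with $1\le W_i\le n^{1/10}$. Put*

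$$\rho_i=15KW_i^2/n,\qquad\mathcal B=\prod_i[w_i^*-\rho_i,w_i^*+\rho_i].$$

*Let $D_i$ bound $N(\beta_i,\omega)$ over the models of $\Gamma$ with $|U|=m$. Suppose that*

*(a) $K^2>\varepsilon+\sum_i\rho_iD_i+2l\log n$;*

*(b) for all $w\in\mathcal B$ and $\sigma\in\{0,1\}$,*
$$Z_m^\sigma(w)\ge2^{-n^2/2},\qquad\sum_{s\ne m}Z_s^\sigma(w)\le n^{-2lm}Z_m^\sigma(w).$$

*Then one can compute, in time polynomial in $\log n$ from $O(\log n)$ bits of $w^*$, the counts of a training example with $\eta\ge1/(10\max_iW_i^2)$ such that every $\varepsilon$-optimal $(w_0,w)$ satisfies*

$$w\in\mathcal B,\qquad|nw_0+\Lambda(w)|\le2\varepsilon+4,\qquad\text{where }\Lambda(w)=\log\frac{Z_m^1(w)}{Z_m^0(w)}.$$

*Proof.* Let $t_i$ and $\pi_i$ be given by Lemma 2 for $W=W_i$. Take an example in which $H$ fails, $|S|=n/2$ and $|A_i|=t_i$. Its statistics are $1/2$ and

$$\frac{t_i(t_i-1)}{n(n-1)}\in\Big[\frac1{10W_i^2},\frac12\Big].$$

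This gives the bound on $\eta$.

Next we simplify (2) for $w\in\mathcal B$. Here $w_i\le-0.9$, because $\rho_i\le15n^{-0.3}$. As in (4), the largest term of the $i$-th factor of $\mathcal A_0$ has $t\le n/2$. For such $t$ we have $\binom nt\le3^m\binom{n-m}t$. Consequently, for every $s$,

$$\mathcal A_s\le\mathcal A_0\le\big((n+1)3^m\big)^l\mathcal A_m\le n^{2lm}\mathcal A_m.$$

By (b), the terms of (2) with $s\ne m$ sum to at most the term with $s=m$. The first term of (2) is at most $n^{2lm}2^n\mathcal A_m\max(1,e^{nw_0})$. By (b), this too is at most the term with $s=m$. Hence, for $w\in\mathcal B$ and all $w_0$,

$$L(w_0,w)=\text{const}+\sum_i\log\pi_i(w_i)+\frac{nw_0}2-\log\big(Z_m^0+e^{nw_0}Z_m^1\big)-\vartheta,\tag{5}$$

where $0\le\vartheta\le\log3$.

Let $p^*=(-\Lambda(w^*)/n,w^*)$. On $\mathcal B$, each $\log Z_m^\sigma$ differs from its value at $w^*$ by at most $\sum_i\rho_iD_i$. Suppose $w$ is on the boundary of $\mathcal B$. Then (3), (5), Lemma 2 and (a) give, for all $w_0$,

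$$L(p^*)-L(w_0,w)\ge K^2-l\log\big(e(n+1)\big)-\log3-\sum_i\rho_iD_i>\varepsilon.$$

By concavity, $L\ge L(p^*)-\varepsilon$ on the segment from $p^*$ to any $\varepsilon$-optimal point. The $w$-component of this segment therefore never reaches the boundary of $\mathcal B$, so the endpoint has $w\in\mathcal B$. Finally, apply Lemma 1 to (5) with this $w$ fixed. ∎

### 5.3 A Linear Term

To meet condition (b), we will need a factor $e^{-\kappa|U|}$ with an adjustable $\kappa$ of either sign. Add to the gadget two binary predicates whose only constraint is that their second argument lies in $U$. Add also the formula $\beta_U(x,y)=U(y)\wedge(U(x)\vee\neg U(x))$, with weight $w_U$. Together they multiply $Z_s^\sigma$ by

$$4^{ns}e^{w_U(n-1)s}=e^{-\kappa s},\qquad\kappa=-(n-1)w_U-n\log4.$$

We call this addition the *linear term* and prescribe $w_U^*$ by giving $\kappa^*$. On $\mathcal B$ we have $|\kappa-\kappa^*|\le n\rho_U$.

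## 6 ARITHMETIC FROM MULTINOMIAL COEFFICIENTS

Three unary predicates divide a domain of size $m$ into eight cells. Give weight $J_{jk}$ to the formula saying that $x$ is in cell $j$ and $y$ is in cell $k$. The partition function is

$$Y_m(J)=\sum_{x\in\mathbb N^8,\ |x|=m}\frac{m!}{x_1!\cdots x_8!}\exp\Big(\sum_{j,k}J_{jk}N_{jk}(x)\Big),\qquad N_{jk}(x)=x_j(x_k-[j=k]).$$

**Proposition 5.** *From $(a,b,c)$ one can compute in polynomial time an integer $m\le M^{O(1)}$, rational weights $J_{jk}\in[-M^{O(1)},-1]$ and a rational $\tau$ with the following property. If (1) is solvable, then $\log Y_m(J)\ge\tau+M^2$. Otherwise $\log Y_m(J)\le\tau-M^2$.*

*Proof.* Put $R=100M^2$, $\mu=2abR$, $\nu=6a^2R$ and $z=M^{10}$. Call $x\in\mathbb N^8$ *regular* if, writing $u=x_1$ and $v=x_2$,

$$\begin{aligned}x_3&=M-u-v,&x_4&=\mu z^2(z-v-u),&x_5&=\mu z^2(z-v+u),\\x_6&=2\mu z^2(z+v),&x_7&=\nu z^3(z+u),&x_8&=\nu z^3(z-u).\end{aligned}\tag{6}$$

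Regular vectors correspond to the pairs $u,v\ge0$ with $u+v\le M$. They all have the same sum, $m=M+4\mu z^3+2\nu z^4$.

Let $h(y)=-\log y!$, extended to real $y$ by the gamma function. From $h'''(y)=2\sum_{j\ge1}(y+j)^{-3}$ we get

$$h'''(y)=y^{-2}+O(y^{-3}),\qquad h^{(4)}(y)=-2y^{-3}+O(y^{-4}),\qquad h^{(5)}(y)=O(y^{-4}).$$

For $\gamma\ge1$ and $|t|\le M$, Taylor's theorem now gives

$$h(\gamma z^3+\gamma z^2t)=(\text{quadratic in }t)+\frac{\gamma t^3}6+O\Big(\frac{\gamma M^4}z\Big),$$

$$h(\nu z^4+\nu z^3t)+h(\nu z^4-\nu z^3t)=(\text{quadratic in }t)-\frac{\nu t^4}6+O\Big(\frac{\nu M^5}z\Big).$$

For regular $x$, the sum $\sum_{j\ge4}h(x_j)$ is therefore a quadratic polynomial in $(u,v)$, plus an error $O(1/M)$, plus

$$\frac\mu6\big(2v^3-(v+u)^3-(v-u)^3\big)-\frac\nu6u^4=-R\,(2abu^2v+a^2u^4).$$

These are exactly the terms of degree above two in $-R(au^2+bv-c)^2$. Hence there is a rational quadratic polynomial $q_0$ such that, for all regular $x$,

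$$\Big|\sum_{j\ge4}h(x_j)+q_0(u,v)+R(au^2+bv-c)^2\Big|\le1.\tag{7}$$

Its coefficients have magnitude $M^{O(1)}$. They are obtained by evaluating $h,h',h''$ to $O(\log M)$ bits, for instance by Stirling's series.

Let $d(x)$ be the sum of the squared differences between the two sides of the six equations (6). It is a quadratic polynomial that vanishes on regular vectors and is at least $1$ on all other vectors in $\mathbb N^8$. Choose an integer $P_0\le M^{O(1)}$ with

$$P_0\ge\max_{[0,m]^2}q_0+8\log(m+1)+R.$$

Put $q(x)=q_0(x_1,x_2)-P_0d(x)$, and consider

$$\Sigma=\sum_{|x|=m}\exp\Big(q(x)+\sum_jh(x_j)\Big).$$

Since $h\le0$ on $\mathbb N$, irregular vectors contribute at most $e^{-R}$ in total. For regular vectors, $-M\log M\le h(x_1)+h(x_2)+h(x_3)\le0$. By (7), if (1) is solvable, then $\log\Sigma\ge-M\log M-1\ge-2M^2$. Otherwise $\Sigma\le(M+1)^2e^{1-R}+e^{-R}\le e^{-98M^2}$.

It remains to express $q$ by weights. On $|x|=m$ we have $\sum_kN_{jk}=(m-1)x_j$ and $\sum_{j,k}N_{jk}=m(m-1)$. So $q$ agrees there with a rational linear combination of the $N_{jk}$. Subtract an integer $C_0\le M^{O(1)}$ from all coefficients to make them at most $-1$, and call the result $J$. Then

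$$\log Y_m(J)=\log\Sigma+\log m!-C_0m(m-1).$$

Any $\tau$ within $1$ of $\log m!-C_0m(m-1)-50M^2$ has the required property. ∎

## 7 PROOF OF THEOREM 1

In this section and the next, we take

$$n=2^{\lceil\log M\rceil^{\lceil3/\delta\rceil}}.\tag{8}$$

This number has polynomially many bits, and for large $M$ it exceeds any fixed power of $M$.

**The gadget.** There are unary predicates $U_1,\dots,U_8$, which partition $U$ if $G$ holds and are empty otherwise. The formulas are the 64 conjunctions $U_j(x)\wedge U_k(y)$, the formula $U(x)\wedge U(y)$ with weight $w_P$, and the linear term. Thus $l=66$ and all hard rules are universal. If $J'$ denotes the first 64 weights, then

$$Z_s^0=\binom ns e^{-\kappa s+w_Ps(s-1)},\qquad Z_s^1=Z_s^0\,Y_s(J').$$

Take $m,J,\tau$ from Proposition 5, and let $W=\max|J_{jk}|$. Put

$$K=100\big(m+l\lceil\log n\rceil\big),\qquad P=1000m^2(W+K).$$

Prescribe the weights $J$, $w_P^*=-P$ and $\kappa^*=-P(2m-1)$. We have $m,W,K\le P\le M^{O(1)}\log n\le n^{1/10}$ and $w_U^*\in[-2,-1]$. We check the conditions of Proposition 4 with $\varepsilon=1$.

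**Condition (a).** For the linear term, $\rho_U\le60K/n$ and we can take $D_U=mn$. For every other formula we can take $D_i=m^2$. The sum of their $\rho_iD_i$ is $O(KP^2m^2/n)=o(1)$. So $\sum_i\rho_iD_i\le60Km+1$, and (a) holds.

**Condition (b).** At the prescribed weights, the exponent in $Z_s^0$ equals $Pm^2-P(s-m)^2$. Let $w\in\mathcal B$ and $s\ne m$.

- The perturbations of $\kappa$ and $w_P$ change the difference between the exponents at $s$ and at $m$ by at most $(60K+1)(s-m)^2$.
- We have $\binom ns\le n^{|s-m|}\binom nm$.
- All entries of $J'$ are negative, so $\log Y_s(J')\le s\log8\le6m(s-m)^2$.
- We have $\log Y_m(J')\ge-(W+1)m^2$.

It follows that

$$\log\frac{Z_s^\sigma}{Z_m^\sigma}\le-\big(P-60K-1-\log n-6m-(W+1)m^2\big)(s-m)^2\le-\frac P2(s-m)^2.$$

The sum of these ratios is at most $3e^{-P/2}\le n^{-2lm}$. Moreover, $\log Z_m^\sigma\ge Pm^2-60Km-1-(W+1)m^2\ge0$. This proves (b).

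**Deciding (1).** For $w\in\mathcal B$, the value $\Lambda(w)=\log Y_m(J')$ is within $1$ of $\log Y_m(J)$. By Proposition 4, every $1$-optimal weight vector satisfies $|nw_0+\log Y_m(J)|\le7$. By Proposition 5, equation (1) is solvable exactly when $-nw_0>\tau$.

Finally, $\log P=O(\log M+\log\log n)$. By (8), $\eta\ge1/(10P^2)\ge\exp(-(\log n)^\delta)$. ∎

## 8 PROOF OF THEOREM 2

The previous proof uses weights of magnitude $M^{O(1)}$, which makes the interiority small. With existential quantifiers, magnitude $O(\log M)$ suffices. Let $n$ be as in (8), and put $m=M$.

**A quartic form with positive coefficients.** For $x\in\mathbb N^3$, let

$$g(x)=m^2ax_1^2+mbx_2|x|-c|x|^2=\sum_{j,k}g_{jk}x_jx_k,$$

where $g_{jk}=m^2a[j=k=1]+mb[j=2]-c$. Then $|g_{jk}|\le m^3$. For $\mathbf j\in\{1,2,3\}^4$, put

$$c_{\mathbf j}=1-\frac{g_{j_1j_2}g_{j_3j_4}}{2m^6}\in\Big[\frac12,\frac32\Big].$$

We have $\sum_{\mathbf j}c_{\mathbf j}x_{j_1}x_{j_2}x_{j_3}x_{j_4}=|x|^4-g(x)^2/(2m^6)$. When $|x|=m$, this equals

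$$m^4\Big(1-\frac{(ax_1^2+bx_2-c)^2}{2m^6}\Big).\tag{9}$$

**The gadget.** Predicates $U_1,U_2,U_3$ partition $U$, and 81 predicates $T_{\mathbf j}$ partition its complement. For $k=1,\dots,4$ there is a binary predicate $R_k$, subject to

$$\forall x\forall y:R_k(x,y)\Rightarrow\bigvee_{\mathbf j}\big(T_{\mathbf j}(x)\wedge U_{j_k}(y)\big),\qquad\forall x\exists y:U(x)\vee R_k(x,y).$$

Let $p=1/(1000m^7)$. The formulas and their prescribed weights are:

| Formula | Prescribed weight |
|---|---|
| $G\wedge T_{\mathbf j}(x)\wedge R_1(x,y)$ | $\log(pc_{\mathbf j})$ |
| $\neg G\wedge R_1(x,y)$ | $\log p$ |
| $R_k(x,y)$ for $k=2,3,4$ | $\log p$ |
| linear term | $\kappa^*=4n/m$ |

All $W_i$ lie between $1$ and $O(\log m)$. Take $K=\lfloor\sqrt n\rfloor$ and $D_i=mn$. Then $\rho:=\max_i\rho_i\le15n^{-0.3}$, and condition (a) holds with $\varepsilon=n^{1-\delta}$.

**The partition function.** Fix sets $U_1,U_2,U_3$ with sizes $x$, where $|x|=s$. Each element outside $U$ independently chooses a label $\mathbf j$ and four nonempty sets of witnesses. Let $F_\sigma(x)$ be the total weight of these choices. Then

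$$Z_s^\sigma=\binom nse^{-\kappa s}\sum_{|x|=s}\frac{s!}{x_1!x_2!x_3!}F_\sigma(x)^{n-s}.$$

If each witness contributes a factor $q$, the nonempty subsets of a set of size $t$ have total weight $(1+q)^t-1\in[qt,qte^{qt}]$. On $\mathcal B$, each such $q$ is at most $2p$ and is within a factor $e^\rho$ of its prescribed value. Hence

$$F_\sigma(x)=p^4\Big(s^4-\sigma\frac{g(x)^2}{2m^6}\Big)e^\zeta,\qquad-4\rho\le\zeta\le4\rho+8ps.\tag{10}$$

Put $\psi(y)=y-1-\log y$, $Y=4n(\log(pm)-1)$ and $\gamma=n/m^6$. We collect the errors in

$$\xi=\log(3n)+4\log(1/p)+5n\rho+8np\le\frac{\gamma}{100m}.$$

Clearly $Z_0^\sigma=0$. For $s\ge1$, equation (10) gives

$$\log Z_s^\sigma\le4n\log(ps)-\frac{4ns}m+s\xi=Y-4n\psi(s/m)+s\xi.\tag{11}$$

Let $\mu$ be the minimum of $(ax_1^2+bx_2-c)^2$ over $|x|=m$. It is zero exactly when (1) is solvable, and it is always at most $c^2\le m^2$. By (9) and (10),

$$\Big|\log Z_m^\sigma-Y-\sigma(n-m)\log\Big(1-\frac\mu{2m^6}\Big)\Big|\le m\xi\le\frac\gamma{100}.\tag{12}$$

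**Condition (b).** We use the elementary bound $\psi(y)\ge(y-1)^2/(2\max(1,y))$. For integers $s\ne m$, it gives $\psi(s/m)\ge\max(s,m)/(8m^3)$. Then (11) yields $\log Z_s^\sigma\le Y-n/(3m^2)$. On the other hand, (12) yields $\log Z_m^\sigma\ge Y-2n/m^4$. Since $|Y|=O(n\log m)$ and $n$ exceeds any fixed power of $m$, both parts of (b) follow.

**Deciding (1).** Let $w\in\mathcal B$. By (12), $\Lambda(w)\ge-\gamma/50$ if (1) is solvable. Otherwise $\mu\ge1$, and $\Lambda(w)\le-\gamma/3$. We also have $2\varepsilon+4\le\gamma/10$. By Proposition 4, an $\varepsilon$-optimal weight vector has $nw_0<\gamma/5$ exactly when (1) is solvable.

The interiority is $\Omega((\log M)^{-2})$, which is at least $(\log n)^{-\delta}$ by (8). ∎

## 9 PROOF OF THEOREM 3

There are now no weights in which to store $(a,b,c)$. We construct a theory whose typical models have $|U|$ close to a constant times $n^{1/10}$, and we decode the instance from $|U|$.

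**Proposition 6.** *There is a two-variable theory $\Gamma$ with counting quantifiers and a nullary predicate $G$ with the following property. Let $Z^1$ and $Z^0$ count its models of size $n$ in which $G$ holds and fails, respectively. From $(a,b,c)$ one can compute in polynomial time an even $n$ such that $Z^0,Z^1\ge1$, and $\log(Z^1/Z^0)$ is at least $M$ if (1) is solvable and at most $-M$ otherwise.*

*Proof.* **Decoding.** Encode the instance by $z=(a+b+c)^3+(a+b)^2+a$. This map is injective on $\mathbb N^3$. Indeed, the integer cube root of $z$ is $a+b+c$, and the integer square root of the remainder is $a+b$. Put $I=[z^4,z^4+z^3]$.

For $x=(x_0,\dots,x_9)$, consider the four polynomials

$$\begin{gathered}x_1x_4^2+x_2x_5-x_3,\qquad(x_1+x_2+x_3)^3+(x_1+x_2)^2+x_1-x_6,\\x_6^4+x_7-|x|,\qquad x_7+x_8-x_6^3.\end{gathered}$$

Make each homogeneous of degree four by multiplying its monomials by powers of $x_0$. Let $Q$ be the sum of their squares. This form does not depend on the instance.

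For an integer $s\in I$, the form $Q$ has a zero in $\mathbb N^{10}$ with $x_0=1$ and $|x|=s$ exactly when (1) is solvable. To see this, note that the last two equations force $x_6=\lfloor s^{1/4}\rfloor=z$. The second then forces $(x_1,x_2,x_3)=(a,b,c)$, and the first becomes (1). Conversely, a solution of (1) determines $x_0,\dots,x_8$ with sum at most $1+3z+z^3\le s$, and $x_9$ takes up the rest.

Write $Q=\sum_{\mathbf j}q_{\mathbf j}x_{j_1}\cdots x_{j_8}$ with integer coefficients, where $\mathbf j$ ranges over $\{0,\dots,9\}^8$. Put $C=1+\max|q_{\mathbf j}|$.

**The theory.** A *pointer* from $X$ into $X'$ is a binary predicate contained in $X\times X'$ that relates each element of $X$ to exactly one element. This is expressible with $\exists^{=1}$. The theory has unary predicates $U$ and $V$, which may overlap, and the following parts.

- There are eight pointers from $\Delta$ into $U$ and eight from $\Delta$ into $V$.
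- There are nine pointers from $V$ into $U$ and one from $\Delta\setminus V$ into $\Delta$.
- There is one binary predicate disjoint from $V\times U$ and one disjoint from $U\times U$. Both are otherwise unconstrained.
- If $G$ fails, every element carries exactly one of $C$ labels.
- If $G$ holds, $U$ is partitioned into $U_0,\dots,U_9$ with $|U_0|=1$, and an arbitrary subset of $U$ is marked. Every element carries exactly one label $(\mathbf j,i)$ with $1\le i\le C-q_{\mathbf j}$. The $k$-th pointer from $\Delta$ into $U$ must send that element into $U_{j_k}$.

Labels and marks are unary predicates, and those belonging to the other value of $G$ are empty. Models exist for both values of $G$.

Let $s=|U|$ and $t=|V|$. An element can choose its label and its first eight pointers in $Cs^8$ ways if $G$ fails, and in $Cs^8-Q(x)$ ways if $G$ holds, where $x_j=|U_j|$. Up to a common factor depending only on $n$, we therefore have

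$$Z^0=\sum_{s,t=1}^nB(s,t),\qquad Z^1=\sum_{s,t=1}^nB(s,t)g(s),$$

where

$$B(s,t)=\binom ns\binom nt(st)^{8n}\,2^{-st-s^2}\Big(\frac{s^9}n\Big)^t,$$

$$g(s)=2^s\sum_{|x|=s,\ x_0=1}\frac{s!}{x_0!\cdots x_9!}\Big(1-\frac{Q(x)}{Cs^8}\Big)^n\le20^s.$$

**The size of $U$.** Put $\kappa=8/\log2$, $s_0=(e^9\kappa n)^{1/10}$ and $t_0=\kappa n/s_0$. Choose an even $n$ with $|s_0-z^4-z^3/2|\le1$. Such an $n$ can be computed using $O(\log z)$ bits of precision. Note that $n=\Theta(s_0^{10})$ and $t_0=\Theta(s_0^9)$. We claim that

$$\sum_{s\notin I}\sum_t20^sB(s,t)\le e^{-\Omega(s_0^{8.5})}\sum_{s,t}B(s,t).\tag{13}$$

Write $y=st/(\kappa n)$ and $r=t/t_0$, so that $s/s_0=y/r$. Let $\psi(y)=y-1-\log y$ and $\chi(r)=r\log r-r+1$. Direct substitution gives

$$8n\log(st)-st\log2+t\log\frac{es^9}t=Y-8n\psi(y)-10t_0\chi(r)+9t\log y,\tag{14}$$

where $Y=8n\log(\kappa n)-8n+10t_0$.

For a lower bound, let $s$ be the integer nearest to $s_0$ and $t$ the integer nearest to $\kappa n/s$. Then $y=1+O(1/t_0)$ and $r=1+O(1/s_0)$. Since $\log\binom nt\ge t\log(en/t)-O(t^2/n+\log n)$, equation (14) gives

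$$\log B(s,t)\ge Y-O(s_0^8).\tag{15}$$

For an upper bound valid for all $s,t$, we use $\binom nt\le(en/t)^t$ and $20^s\binom ns2^{-s^2}\le e^{O(\log^2n)}$. Maximizing over $y$ shows that $9t\log y-4n\psi(y)\le11t^2/n$. If $r\ge e^4$, then $\chi(r)\ge3r$, so $11t^2/n\le5t_0\chi(r)$. Otherwise $11t^2/n=O(s_0^8)$. In both cases,

$$\log\big(20^sB(s,t)\big)\le Y-4n\psi(y)-5t_0\chi(r)+O(s_0^8).\tag{16}$$

If $s\notin I$, then $|y/r-1|=\Omega(s_0^{-1/4})$. So at least one of $|y-1|$ and $|r-1|$ is $\Omega(s_0^{-1/4})$. Both $\psi$ and $\chi$ are convex, with minimum $0$ and second derivative $1$ at the point $1$. Hence $4n\psi(y)+5t_0\chi(r)=\Omega(s_0^{8.5})$. There are at most $n^2$ pairs $(s,t)$, so (15) and (16) imply (13).

**The ratio.** If (1) is solvable, then $g(s)\ge2^s$ for all $s\in I$. By (13), $Z^1/Z^0\ge2^{z^4-1}$. If (1) is not solvable, then for $s\in I$,

$$g(s)\le20^s\exp\Big(-\frac n{Cs^8}\Big)=e^{-\Omega(s_0^2)}.$$

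By (13), $Z^1/Z^0\le e^{-\Omega(s_0^2)}$. Since $s_0\ge z\ge M^3$, the proposition follows. ∎

To prove Theorem 3, apply the construction of Section 5.1 to $\Gamma$ with $l=0$. The only formula is $S(x)$, and a world in which $H$ fails realizes the count $n/2$. Equation (2) becomes

$$Z(w_0)=(1+e^{w_0})^n+2^{n^2}(Z^0+e^{nw_0}Z^1).$$

The first term is at most the second. By Lemma 1, every $1$-optimal weight satisfies $|nw_0+\log(Z^1/Z^0)|\le6$. By Proposition 6, it is negative if (1) is solvable and positive otherwise. ∎

## 10 CONCLUSIONS

Measured against its sufficient statistics, lifted weight learning is a pseudo-polynomial algorithm for an NP-hard problem. This holds for a fixed 2-variable MLN whose marginal polytope is a cube. With existential hard rules, allowing time polynomial in $1/\eta$ does not remove the obstacle. With counting quantifiers, neither does fixing the statistics at the center of the polytope.

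The reductions increase the bit length polynomially, so they do not give a lower bound of the form $n^{\Omega(1)}$. We also make no claim that the bounds on interiority in Theorems 1 and 2, or the eight cells in Proposition 5, are the best possible.
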